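# On the Value of Seeing Stochastic Side Information in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Wu, Evans and Zhu studied a forecaster that sees a noisy copy of each symbol of an adversarial sequence just before predicting it. We let it see the noisy sequence in advance, and ask how many static binary experts it can then match at no cost. Without lookahead, every exponentially large class forces linear regret. With lookahead, we determine the regret per round of a random class for every symmetric channel, and show that below an explicit rate the total regret is exponentially small. We also prove a converse for all classes. For the binary symmetric channel the two results meet: the largest possible rate is the capacity of **two copies of the channel in series**. For the Gaussian channel this rate is asymptotic to $(\log\sigma)/(8\sigma^4)$, and keeping only the maximum likelihood estimates loses a factor $\pi^2\log\sigma$.

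## 1. Introduction

In online prediction of an individual sequence, a forecaster is compared with the best of $N$ experts over $n$ rounds. Static experts, whose predictions are fixed beforehand, go back to Cover [2]. Under the absolute loss, exponential weighting has regret at most $\sqrt{(n/2)\log N}$ [3].

Jia et al. [1] gave the forecaster stochastic sequential side information (SSI): the current symbol, passed through a known channel. They used its maximum likelihood estimate as an additional expert. If this estimate errs with probability $\xi$, copying it amounts to abstaining at cost $\xi$, so the work of Neu and Zhivotovskiy [4] gives regret $O(\log N/(1-2\xi))$. Horizon-free bounds also hold with comparison probes [5], including noisy ones [6]. Livni and Singla [7] showed that a random preview of the future replaces Littlestone dimension by VC dimension in the regret. For a class of $e^{rn}$ random experts, all these guarantees are at best linear in $n$. Lookahead is standard in denoising [8, 9], but there the benchmark also sees the noisy data.

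In the transfer learning problems that motivate [1], the source data are often available before the target arrives. We therefore ask how large an expert class can be if a forecaster holding the whole SSI sequence is to lose nothing against it. We have not found this question in the literature. The answer is a capacity, but not that of the SSI channel. For a binary symmetric channel with crossover probability $0.1$, the total regret can tend to zero against about $2^{0.32n}$ experts, and every class of higher rate forces linear regret. The channel's capacity is $0.53$ bits. Lookahead of order $\log n$ is necessary for such vanishing regret, and it is sufficient.

The proofs use list decoding [10], at a data-dependent time as in [11], and soft covering [12]. Other borrowed tools are credited where they appear.

## 2. Problem Formulation and Main Results

### 2.1 Prediction with Side Information in Advance

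Logarithms are natural. Write $h$ for binary entropy, $J(p)=\log2-h(p)$, and $p*q=p(1-q)+q(1-p)$.

The target $x\in\{0,1\}^n$ is arbitrary and is fixed before the SSI is drawn. An expert class is a known set $\mathcal F\subseteq\{0,1\}^n$. Put $L(f,x)=\sum_t|f_t-x_t|$ and $L(\mathcal F,x)=\min_{f\in\mathcal F}L(f,x)$.

The SSI comes from a memoryless symmetric channel, written in the form $S_t=(A_t,Y_t)$. The $A_t\in[0,\frac12]$ are i.i.d. copies of a variable $A$, and $Y_t$ is $x_t$ flipped with probability $A_t$. Thus $Y_t$ is the maximum likelihood estimate. We assume $\xi=\mathbb EA\in(0,\frac12)$. Both channels considered in [1] have this form.

A forecaster with lookahead $k$ chooses $\tilde X_t\in[0,1]$ from $x_1^{t-1}$ and $S_1^{\min(t+k,n)}$. The model of [1] is $k=0$.

For $p\in[0,\frac12]$ define
$$
B(p)=\mathbb E\min(p,A),\qquad g(p)=p-B(p),\qquad C(p)=\mathbb EJ(p*A).
$$
Here $B(p)$ is the least expected loss in predicting a Bernoulli$(p)$ bit from its SSI. It is concave, with $B(\frac12)=\xi$. The function $g$ is the resulting gain over an expert with error rate $p$. Finally, $C(p)$ is the capacity of a $p$-flip followed by the SSI channel. It is convex and decreasing.

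### 2.2 Minimax Expected Regret

Let
$$
R_k(\mathcal F)=\inf_{\tilde X}\max_x\{\mathbb EL(\tilde X,x)-L(\mathcal F,x)\},\qquad R(\mathcal F)=R_n(\mathcal F).
$$
Then $0\le R(\mathcal F)\le\xi n$. Lookahead cannot help against every class: a subcube has regret $\xi\log_2|\mathcal F|$ for every $k$. We study typical classes and the best classes.

**Definition 1.** The *regret capacity* $C_{\rm reg}$ is the supremum of $\liminf_n n^{-1}\log|\mathcal F_n|$ over sequences of classes with $R(\mathcal F_n)=o(n)$.

**Definition 2.** Fix $r\in(0,\log2)$ and $\Delta\in(0,\frac12)$ with $J(\Delta)>r$. A *random class of rate $r$* is obtained by drawing $N=e^{rn+o(n)}$ independent uniform sequences $f^1,\dots,f^N$ and deleting each one that is within distance $\Delta n$ of another.

We say that a property holds *typically* if its probability over this draw tends to one. The expected deleted fraction is at most $Ne^{-nJ(\Delta)}$, so typically only an exponentially small fraction is deleted.

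For $\tau\in[0,1]$ and $p,q\in[0,\frac12]$, set
$$
K(\tau,p,q)=\tau J(p)+(1-\tau)C(q),\qquad G(\tau,p,q)=\tau(\xi-p)-(1-\tau)g(q),
$$
and let $\Gamma(r)=\max\{G:K\le r\}$.

To interpret these, suppose the best expert errs at rate $p$ before round $\tau n$ and at rate $q$ afterwards. Then $nK$ is the information available about that expert at round $\tau n$, and $nG$ is the regret of identifying it at that moment.

In the variables $(\tau,\tau p,(1-\tau)q)$, the function $K$ is convex and $G$ is concave. Hence $\Gamma$ is concave, nondecreasing, and continuous on $(0,\infty)$. Since $\Gamma(0)=\xi-\frac12$ and $\Gamma(\log2)=\xi$, it has a unique zero
$$
r^*=\min\{K:G\ge0\}\in(0,C(0)].
$$

Let $P_a(y|f)$ equal $a$ for different bits and $1-a$ for equal bits. For $\theta=(m,p,q)$ define the score
$$
\iota_\theta(f)=\sum_{t\le m}\log\big(2P_p(x_t|f_t)\big)+\sum_{t>m}\log\big(2P_{q*A_t}(Y_t|f_t)\big).
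$$
The forecaster can compute it after round $m$. For uniform $f$ and any fixed data,
$$
\mathbb E_f\,e^{\iota_\theta(f)}=1. \tag{1}
$$

**Algorithm 1** (exponential weights over lists, with parameter $0<\beta<\frac12$).

1. Consider all $\theta=(m,[i/m],[j/(n-m)])$ with integers $0\le i\le m\le n$ and $0\le j\le n-m$. Brackets denote clipping to $[\beta,\frac12]$, and $0/0=\frac12$.
2. After round $m$, form the list $\mathcal L_\theta=\{f\in\mathcal F:\iota_\theta(f)\ge\log N\}$ in a fixed order.
3. Create an auxiliary expert for each $\theta=(m,p,q)$ and each $l\le e^{\beta n}$. It predicts $Y_t$ if $t\le m$ or $A_t\le q$. Otherwise it follows the $l$-th member of $\mathcal L_\theta$, or $Y_t$ if there is no such member.
4. Aggregate the auxiliary experts by exponential weights.

We need two facts about random classes.

**Lemma 1.** Let $f,f^1,\dots,f^N$ be independent and uniform.

(a) Take at most $2^nn^{O(1)}$ functions $u:\{0,1\}^n\to[0,M]$, each with $N\mathbb Eu(f)\le M$. Typically, all of them satisfy $\sum_iu(f^i)\le nM$.

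(b) Let $\nu$ be a probability measure. Suppose $0\le\phi(z,f)\le M$ and $\int\phi(z,f)\,d\nu(z)\le1$. With $\bar\phi(z)=\mathbb E\phi(z,f)$,
$$
\mathbb E\int\Big|\frac1N\sum_i\phi(z,f^i)-\bar\phi(z)\Big|\,d\nu\le\sqrt{M/N}.
$$

*Proof.* For (a), the inequality $e^v\le1+(e-1)v$ on $[0,1]$ gives $\mathbb E\exp(\sum_iu(f^i)/M)\le e^{e-1}$. Apply Markov's inequality and a union bound. For (b), the average has variance at most $M\bar\phi(z)/N$. Apply Cauchy–Schwarz. ∎

To *plant* $f$ with parameter $\theta=(m,p,q)$ means to generate $x$ by independently flipping the first $m$ bits of $f$ with probability $p$ and the others with probability $q$. Let $Q_\theta$ be the probability, under planting, that $\iota_\theta(f)\le\log N-\sqrt n$. It does not depend on $f$.

**Lemma 2.** For any deterministic sequence $\theta=\theta_n$, a random class typically satisfies
$$
R(\mathcal F)\ge m(\xi Q_\theta-p)-(n-m)g(q)-e^{-\Omega(\sqrt n)}.
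$$

*Proof.* Plant a uniform member of $\mathcal F$. The best expert has expected loss at most $mp+(n-m)q$. After round $m$, even a forecaster told the planted expert has expected loss at least $B(q)$ per round.

Let $z=(x_1^m,S_{m+1}^n)$, and let $\nu$ be its law when $x$ is uniform. Given $z$, the expected loss in the first $m$ rounds is a function $\Psi(z)\in[0,m]$ that does not depend on the law of $x$. Its $\nu$-mean is at least $m\xi$, even conditionally on $A_{m+1}^n$.

When $f$ is planted, $z$ has density $e^{\iota_\theta(f)}$ with respect to $\nu$. Put
$$
\phi(z,f)=e^{\iota_\theta(f)}\,\mathbf 1\{\iota_\theta(f)\le\log N-\sqrt n\}.
$$
By symmetry, $\bar\phi$ depends only on $A_{m+1}^n$. Its mean is $Q_\theta$, so $\int\Psi\bar\phi\,d\nu\ge m\xi Q_\theta$.

The actual density of $z$ is at least $N^{-1}\sum_{f\in\mathcal F}\phi(z,f)$. By Lemma 1(b) and the bound on deletions, this function is typically within $e^{-\Omega(\sqrt n)}$ of $\bar\phi$ in $L^1(\nu)$. That event does not depend on the forecaster. ∎

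**Theorem 1.** For a random class of rate $r$,
$$
R(\mathcal F)/n\longrightarrow\max\{\Gamma(r),0\}\quad\text{in probability}.
$$
If $r<r^*$, there is $c>0$ such that typically $R(\mathcal F)\le e^{-cn}$.

*Proof. Lower bound.* Take $K(\tau,p,q)<r$ and $m=\lfloor\tau n\rfloor$. The law of large numbers gives $Q_\theta\to1$. By Lemma 2, typically $R(\mathcal F)/n\ge G(\tau,p,q)-o(1)$. Now use the continuity of $\Gamma$.

*Upper bound.* Call an SSI event *overwhelming* if its failure probability is exponentially small, uniformly in $x$.

Apply Lemma 1(a) with $M=1$ to the functions $u(f)=\mathbb P(\iota_\theta(f)\ge\log N)$, indexed by $x$ and $\theta$. Its hypothesis follows from (1). Typically, then, $\mathbb E|\mathcal L_\theta|\le n$ for all $x$ and $\theta$. So all lists overwhelmingly have at most $e^{\beta n}$ members.

Fix $x$ and a best expert $f^*$. Let $p_m,q_m$ be its clipped error rates up to and after round $m$. Write $\theta_m=(m,p_m,q_m)$, and let $K_m,G_m$ be the values of $K,G$ at $(m/n,p_m,q_m)$. Since $J$ and $C$ are Lipschitz on $[\beta,\frac12]$, we have $|K_{m+1}-K_m|=O(1/n)$.

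We also have $\mathbb E\iota_{\theta_m}(f^*)\ge nK_m$. Indeed, equality holds without clipping, an error rate below $\beta$ only increases the mean score, and a segment with parameter $\frac12$ contributes zero to both sides.

Fix $\gamma>0$. Let $m$ be the first index with $K_m\ge r+\gamma$, or $m=n$ if there is none. The score has independent summands in $[\log(2\beta),\log2]$. If $m<n$, Hoeffding's inequality therefore shows that $f^*\in\mathcal L_{\theta_m}$ overwhelmingly. If $m=n$, no list is needed.

Thus, overwhelmingly, some auxiliary expert plays the rule of step 3 with $\theta_m$ and $f^*$. The loss of this fixed rule is a sum of independent bits with mean at most $m\xi+(n-m)B(q_m)$. Meanwhile,
$$
L(f^*,x)\ge mp_m+(n-m)q_m-\beta n.
$$
On every realization, exponential weighting of $M$ experts has regret at most $\sqrt{(n/2)\log M}$ [3, Theorem 2.2]. Here $M\le e^{3\beta n}$ for large $n$. Hence, overwhelmingly,
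$$
L(\tilde X,x)-L(f^*,x)\le n\big(G_m+4\sqrt\beta\big). \tag{2}
$$
If $m=0$, then $G_m\le0$. Otherwise $K_m\le r+2\gamma$ for large $n$, so $G_m\le\Gamma(r+2\gamma)$. Letting $\beta,\gamma\to0$ proves the limit.

*Exponentially small regret.* Choose $\gamma$ with $r+2\gamma<r^*$, and $\bar q\in(0,\frac12)$ with $C(\bar q)=r+\gamma$. Put $\ell(f)=L(f,x)/n$.

The score $\iota(f)=\iota_{(0,1/2,\bar q)}(f)$ is known before round 1. Its mean is $n\chi(\ell(f))$, where $\chi$ is affine and strictly decreasing with $\chi(\bar q)=r+\gamma$. Define $\hat\ell(f)=\chi^{-1}(\iota(f)/n)$, and call $f$ *accurate* if $|\hat\ell(f)-\ell(f)|\le\beta$. By Hoeffding's inequality, each fixed $f$ is overwhelmingly accurate.

Take $\beta$ small enough that $\chi(\bar q+5\beta)>r+\gamma/2$, and put
$$
\mathcal L=\{f\in\mathcal F:\hat\ell(f)\le\bar q+5\beta\}.
$$
By (1), a uniform $f$ meets this threshold with probability at most $e^{-n(r+\gamma/2)}$. As before, $|\mathcal L|\le e^{\beta n}$ overwhelmingly. Next apply Lemma 1(a) to the probability that $f$ meets the threshold and is inaccurate, with $M=e^{-c'n}$ for a small $c'>0$. Typically, it follows that all members of $\mathcal L$ are simultaneously accurate with overwhelming probability. The same holds for $f^*$ and a second-best expert $f'$.

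Modify the forecaster in two ways.

- For each pair among the first $e^{\beta n}$ members of $\mathcal L$, add an auxiliary expert. It follows the pair where they agree and predicts $Y_t$ elsewhere. There are still at most $e^{3\beta n}$ auxiliary experts.
- Before round 1, test whether some $\hat f\in\mathcal F$ has $\hat\ell(\hat f)\le\bar q+\beta$ and $\hat\ell(f)>\hat\ell(\hat f)+2\beta$ for every other $f\in\mathcal F$. If so, follow $\hat f$ throughout. Otherwise aggregate.

Work on the overwhelming events above. If the test accepts, then $\hat\ell(f^*)\le\ell(\hat f)+\beta\le\hat\ell(\hat f)+2\beta$. So $\hat f=f^*$ and the regret is zero. To handle rejection, distinguish three kinds of target.

1. Suppose $\ell(f^*)>\bar q$. Then $K_0\le r+\gamma$, so $G_m\le\Gamma(r+2\gamma)<0$ even if $m=0$. For small $\beta$, the bound (2) is negative.
2. Suppose $\ell(f^*)\le\bar q$ and $\ell(f')\le\ell(f^*)+4\beta$. Both experts lie in $\mathcal L$. They disagree in $d\ge\Delta n$ rounds, and $f^*$ errs in at least $d/2-2\beta n$ of these. The rule for this pair has expected loss $\xi d$ there. Aggregation therefore overwhelmingly has regret at most $n[-(\frac12-\xi)\Delta+5\sqrt\beta]$, which is negative for small $\beta$.
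3. Suppose $\ell(f^*)\le\bar q$ and $\ell(f')>\ell(f^*)+4\beta$. Accuracy gives the required gap for every other member of $\mathcal L$, and the definition of $\mathcal L$ gives it for nonmembers. The test accepts.

For every target, the realized regret is thus overwhelmingly nonpositive. It never exceeds $n$, which proves the claim. ∎

The next bound applies to all classes, however they are designed.

**Theorem 2.** Let $p\in(0,\frac12)$ satisfy $B(p)<\xi$, and put
$$
\Lambda(p)=\mathbb E[J(A)\mathbf 1\{A<p\}],\qquad \kappa(p)=\frac{\frac12-p}{\xi-B(p)}\log\frac{1-p}{p}.
$$
Every class, with $R=R(\mathcal F)$, satisfies
$$
\log|\mathcal F|\le n\big[C(p)+\Lambda(p)+\kappa(p)g(p)\big]+\kappa(p)R+nh(R/n).
$$
Consequently, $r^*\le C_{\rm reg}\le C(p)+\Lambda(p)+\kappa(p)g(p)$.

*Proof.* Let $F$ be uniform on $\mathcal F$. We use two random targets.

The first is $F$ itself, with SSI $S'$. The best expert has no loss. Randomly rounding the predictions of a nearly optimal forecaster gives guesses whose error probabilities sum to at most $R$, up to an arbitrarily small amount. Fano's inequality and concavity give
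$$
H(F|S')=\sum_tH(F_t|F_1^{t-1},S')\le nh(R/n). \tag{3}
$$

The second target $X$ is $F$ with independent $p$-flips. To compare it with $S'$, condition on the crossover probabilities in $S'$. The outputs with $A_t\ge p$ can be simulated from $X$. Each remaining output adds at most $J(A_t)$ to the mutual information with $F$. Hence
$$
I(F;S')\le I(F;X)+n\Lambda(p). \tag{4}
$$
If $S$ is the SSI of $X$, then
$$
I(F;X)=I(F;S)+I(F;X|S)\le nC(p)+I(F;X|S). \tag{5}
$$

Let $u_t$ be the smaller of the two conditional probabilities of $X_t$ given $(X_1^{t-1},S_{t+1}^n)$. The flip at time $t$ is independent of these data and of $F$, so $u_t\in[p,\frac12]$. Past SSI adds nothing once the past target is known. Every forecaster therefore has expected loss at least $\sum_t\mathbb EB(u_t)$. The best expert has expected loss at most $np$, so
$$
\sum_t\mathbb E[B(u_t)-B(p)]\le R+ng(p). \tag{6}
$$

The entropy of a Bernoulli$(u)$ bit given its SSI is $\psi(u)=h(u)+\mathbb Eh(A)-\mathbb Eh(u*A)$. By the chain rule,
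$$
I(F;X|S)=\sum_t\mathbb E[\psi(u_t)-\psi(p)].
$$
For $u\in[p,\frac12]$, monotonicity of $h(u*A)$ and concavity of $h$ and $B$ give
$$
\psi(u)-\psi(p)\le(u-p)\log\frac{1-p}{p}\le\kappa(p)[B(u)-B(p)].
$$
Thus (6) yields $I(F;X|S)\le\kappa(p)(R+ng(p))$. Combine this with (3)–(5) and $\log|\mathcal F|=I(F;S')+H(F|S')$. ∎

We now determine how much lookahead is needed. Here $h^{-1}$ takes values in $[0,\frac12]$.

**Theorem 3.** Every class satisfies
$$
R_k(\mathcal F)\ge(2\xi)^{k+1}\,n\,h^{-1}\!\big(n^{-1}\log|\mathcal F|\big).
$$
So bounded regret at a positive rate requires $k=\Omega(\log n)$. Conversely, for every $r<r^*$ there are classes of size $e^{rn+o(n)}$ with $R_k\le1/n$ and $k=O(\log n)$.

*Proof.* Let the target $F$ be uniform on $\mathcal F$. Let $v_t$ be the smaller conditional probability of $F_t$ given $F_1^{t-1}$. Then $\sum_t\mathbb Eh(v_t)=\log|\mathcal F|$.

Realize the channel by replacing its input with a fair coin with probability $2A_t$. With probability at least $(2\xi)^{k+1}$, independently of $F$, all visible inputs from time $t$ onwards are replaced. On this event the expected loss is at least $\mathbb Ev_t$. Summing and applying Jensen's inequality proves the bound.

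For the converse, divide the rounds into blocks with lengths between $b$ and $2b$, where $b=\lceil(2/c)\log n\rceil$ and $c$ comes from Theorem 1. Take the product of the classes supplied by that theorem. The best expert's loss is additive over blocks, so lookahead $2b$ gives regret at most $ne^{-cb}\le1/n$. ∎

## 3. Examples

### 3.1 SSI through a Binary Symmetric Channel

Let $A=\delta\in(0,\frac12)$, and write $\omega=\delta*\delta=2\delta(1-\delta)$.

**Corollary 1.** We have
$$
C_{\rm reg}=r^*=\log2-h\big(2\delta(1-\delta)\big).
$$
Moreover, every class satisfies $\log|\mathcal F|\le nJ(\omega)+c_\delta\sqrt{nR(\mathcal F)}$, where $c_\delta$ depends only on $\delta$.

*Proof.* Here $g(q)=(q-\delta)_+$, so $G\ge0$ implies $\tau p+(1-\tau)q\le\delta$. Since $J\ge C$ and $C$ is convex and decreasing, this implies $K\ge C(\delta)=J(\omega)$. Thus $r^*\ge J(\omega)$.

In Theorem 2 take $p=\delta-\epsilon$ with $0<\epsilon\le\delta/2$. Then $g(p)=\Lambda(p)=0$, $\kappa(p)=O(1/\epsilon)$ and $C(p)=J(\omega)+O(\epsilon)$. Choose $\epsilon=(\delta/2)\sqrt{R/n}$, or let $\epsilon\to0$ if $R=0$. Since $h(u)=O(\sqrt u)$, the stated inequality follows, and with it $C_{\rm reg}\le J(\omega)$. ∎

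The second copy of the channel is supplied by the adversary. It can corrupt an expert at any rate up to $\delta$ without allowing the forecaster to outperform that expert.

We can also find the exact exponent of the regret near the threshold. Put $\lambda=\log\frac{1-\omega}{\omega}$ and $V=\omega(1-\omega)\lambda^2$. This $V$ is the dispersion [13] of the two channels in series.

**Theorem 4.** Fix $a>0$. For a random class with $N=\lfloor\exp(nJ(\omega)-a\sqrt{Vn\log n})\rfloor$,
$$
\frac{\log R(\mathcal F)}{\log n}\longrightarrow\frac{1-a^2}{2}\quad\text{in probability}.
$$
This exponent is attained by a forecaster that never observes the target.

The upper bound uses the unbiased loss estimates of discrete denoising [8, 14], combined with exponential weights in the spirit of Leung and Barron [15]. Its inner rule is the abstention rule of [4]. Its outer rule comes from the binomial Stein equation [16].

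*Proof. Lower bound.* Apply Lemma 2 with $\theta=(m,0,\delta)$ and $m=\lceil\sqrt n\rceil$. Under planting,
$$
\iota_\theta(f)=m\log2+(n-m)J(\omega)-\lambda(T'-\mathbb ET'),\qquad T'\sim\mathrm{Bin}(n-m,\omega).
$$
Stirling's formula gives $Q_\theta=n^{-a^2/2+o(1)}$. Since $g(\delta)=0$, the lower bound follows.

*Reduction to the noisy sequence.* In round $t$, mix the three predictions $0$, $1$ and $Y_t$, with weights that depend only on $(Y_i)_{i\ne t}$. Assign them the surrogate losses $Y_t$, $1-Y_t$ and $\omega$, and let $v_t(Y)$ be the weighted surrogate loss. Checking each of the three predictions shows that
$$
\mathbb Ev_t(Y)=\delta+(1-2\delta)\mathbb E|\tilde X_t-x_t|.
$$
Also $\mathbb EL(\mathcal F,Y)\le n\delta+(1-2\delta)L(\mathcal F,x)$. Therefore
$$
(1-2\delta)R(\mathcal F)\le\max_y\Big\{\sum_tv_t(y)-L(\mathcal F,y)\Big\}. \tag{7}
$$

Set
$$
b=\lceil\log^2n\rceil,\qquad s=\big\lfloor n\omega+a\sqrt{\omega(1-\omega)n\log n}\big\rfloor-b-1.
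$$
Convexity of $J$ gives $nJ((s+b+1)/n)\ge\log N$. A Hamming ball of radius $s+b+1$ therefore has uniform probability at most $1/N$. By Lemma 1(a), typically every such ball contains at most $n$ experts.

Fix $y$. Write $D=L(\mathcal F,y)$, $L_t(f)=\sum_{i\ne t}|f_i-y_i|$, and $D_t=\min_{f\in\mathcal F}L_t(f)\in\{D-1,D\}$.

*Inner rule.* Put $\eta=(1-2\omega)/4$ and $\zeta=1/(1+\eta)$. Let $u_t$ be the average of $f_t$ over the experts with $L_t(f)\le s+b$, using weights $\zeta^{L_t(f)}$. Give weight $2\min(u_t,1-u_t)$ to $y_t$, and the rest to the bit nearest $u_t$. The surrogate loss is
$$
v_t^\circ=|u_t-y_t|-4\eta\min(u_t,1-u_t).
$$
We claim that for large $n$, whenever $D\le s$,
$$
\sum_tv_t^\circ\le D+3n^2\zeta^b. \tag{8}
$$

Let $w_f\propto\zeta^{L(f,y)}$ be a probability distribution on the experts with $L(f,y)\le s+b$, and put $\bar u_t=\sum_fw_ff_t$. Passing from $\bar u_t$ to $u_t$ multiplies the weights of experts with $f_t\ne y_t$ by $1+\eta$. It also adds at most $n$ weights $\zeta^{s+b}$ to an unnormalized total of at least $\zeta^s$. Hence
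$$
|u_t-\bar u_t|\le\eta\bar u_t(1-\bar u_t)+n\zeta^b.
$$
Since $v_t^\circ$ is 2-Lipschitz in $u_t$, we get $v_t^\circ\le|\bar u_t-y_t|-2\eta\bar u_t(1-\bar u_t)+2n\zeta^b$. Summing gives
$$
\sum_tv_t^\circ\le\sum_fw_fL(f,y)-\eta\sum_{f,f'}w_fw_{f'}L(f,f')+2n^2\zeta^b.
$$
Let $w_*$ be the largest weight. Splitting at $L(f,y)=D+b$ bounds the first sum on the right by $D+b(1-w_*)+n^2\zeta^b$. The double sum is at least $\Delta n(1-w_*)$. Since $b\le\eta\Delta n$ for large $n$, (8) follows.

*Outer rule.* Let $T\sim\mathrm{Bin}(n,\omega)$, and define
$$
\alpha(j)=\epsilon\,\frac{\mathbb P(T\le j)}{(n-j)\omega\,\mathbb P(T=j)}\qquad(0\le j\le s),
$$
with $\epsilon$ chosen so that $\alpha(s)=1$. Put $\alpha(-1)=0$, and $\alpha(j)=1$ for $j>s$. Log-concavity of the binomial law makes $\alpha$ nondecreasing. Stirling's formula gives $\epsilon=n^{(1-a^2)/2+o(1)}$. The identity $j(1-\omega)\mathbb P(T=j)=(n-j+1)\omega\,\mathbb P(T=j-1)$ gives
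$$
(n-j)\omega\,\alpha(j)-j(1-\omega)\,\alpha(j-1)=\epsilon\qquad(0\le j\le s). \tag{9}
$$

The forecaster gives weight $\alpha(D_t)$ to $y_t$ and the rest to the inner rule. None of its weights depends on $y_t$. If $D>s$, then $\sum_tv_t=n\omega\le D$.

If $D\le s$, let $e_t$ indicate the disagreements between $y$ and a fixed nearest expert. Then
$$
v_t-e_t=\alpha(D_t)(\omega-e_t)+(1-\alpha(D_t))(v_t^\circ-e_t).
$$
We have $D_t=D-1$ whenever $e_t=1$. By monotonicity and (9), the first terms sum to at most $\epsilon$. Each second term is at most $(1-\alpha(D-1))(v_t^\circ-e_t)$: there is equality if $e_t=1$, and $v_t^\circ\ge0$ if $e_t=0$. By (8), these terms sum to at most $3n^2\zeta^b$.

Thus (7) is at most $\epsilon+3n^2\zeta^b$. The last term decays faster than any power of $n$. ∎

### 3.2 SSI through a Gaussian Channel

Now the forecaster sees $x_t+\sigma Z_t$, with independent standard normal $Z_t$. Put $\mu=1/(2\sigma)$. In the form of Section 2.1, $Y_t$ is obtained by thresholding at $\frac12$, and $W=1-2A$ is distributed as $\tanh(\mu|\mu+Z|)$ for standard normal $Z$.

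**Corollary 2.** As $\sigma\to\infty$,
$$
C_{\rm reg}\sim r^*\sim\frac{\log\sigma}{8\sigma^4}.
$$
If the SSI is reduced to its maximum likelihood estimates, the regret capacity is instead asymptotic to $1/(8\pi^2\sigma^4)$.

*Proof.* We have $\mathbb EW\sim\sqrt{2/\pi}\,\mu$, $\mathbb EW^2\sim\mu^2$ and $\mathbb EW^4=O(\mu^4)$. For $p=(1-u)/2$, the power series of $J$ gives
$$
u^2/2\le J(p)\le\min\{u^2,\;u^2/2+u^4\}.
$$
It follows that $C(p)\sim u^2\mu^2/2$, uniformly in $u\in(0,1]$. Also
$$
g(p)=\tfrac12\mathbb E(W-u)_+,\qquad \xi-B(p)\ge\tfrac12(u-\mathbb EW).
$$
For fixed $a>0$ put $u_a=2\mu\sqrt{a\log(1/\mu)}$. Gaussian tail estimates give
$$
\mathbb P(W>u_a+\mu)=\mu^{2a+o(1)},\qquad \mathbb E[W^2;W>u_a]=\mu^{2+2a+o(1)}.
$$

For the upper bound, apply Theorem 2 with $p=(1-u_a)/2$ and $a>1$. Here $\kappa(p)=O(u_a)$. Both $\Lambda(p)$ and $\kappa(p)g(p)$ are therefore $O(\mathbb E[W^2;W>u_a])=o(\mu^4)$. Hence
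$$
r^*\le C_{\rm reg}\le(2a+o(1))\mu^4\log(1/\mu). \tag{10}
$$

For the lower bound, take $(\tau,p,q)$ with $G\ge0$ and $K=r^*$. If $\tau>0$, then $p\le\xi$, so $J(p)\ge(\mathbb EW)^2/2$. By (10), $\tau\to0$. Writing $p=(1-u)/2$, we have
$$
\xi-p=\frac{u-\mathbb EW}{2}\le\frac{u^2}{8\,\mathbb EW}\le\frac{J(p)}{4\,\mathbb EW}.
$$
Together with $G\ge0$, this yields
$$
r^*\ge(1-\tau)\big[4(\mathbb EW)g(q)+C(q)\big].
$$
Now fix $a\in(0,1)$. If $1-2q<u_a$, then $g(q)\ge\frac\mu2\mathbb P(W>u_a+\mu)$. This would give $r^*\ge\mu^{2+2a+o(1)}$, contradicting (10) for small $\mu$. So $1-2q\ge u_a$, and $r^*\ge(2a-o(1))\mu^4\log(1/\mu)$. Let $a\to1$ in both bounds.

Finally, the estimates $Y_t$ alone form a binary symmetric channel with $1-2\delta=\mathbb EW$. By Corollary 1, its regret capacity is $J(\delta*\delta)\sim(\mathbb EW)^4/2\sim2\mu^4/\pi^2$. ∎

At low signal-to-noise ratio, thresholding reduces Shannon capacity by the familiar factor $\pi/2$. It reduces regret capacity by the unbounded factor $\pi^2\log\sigma$.

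## 4. Conclusion and Future Work

Seeing the SSI in advance can reduce the regret against exponentially many experts from linear to exponentially small. We determined the regret per round of random classes for every symmetric channel. We also determined the largest rate over all classes, exactly for the binary symmetric channel and asymptotically for the Gaussian channel.

For a general channel, including the Gaussian channel at fixed $\sigma$, we have only the two bounds of Theorem 2, and we do not know whether $C_{\rm reg}=r^*$. Our forecasters also enumerate the class. Structured classes that reach the threshold with exponentially small regret and an efficient forecaster remain to be found.

## References

[1] J. Jia, X. Wu, J. Evans and J. Zhu, "On the value of stochastic side information in online learning," arXiv:2303.05914, 2023.

[2] T. Cover, "Behavior of sequential predictors of binary sequences," *Fourth Prague Conference on Information Theory*, 1965.

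[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] G. Neu and N. Zhivotovskiy, "Fast rates for online prediction with abstention," *COLT*, 2020.

[5] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala, "Online learning and bandits with queried hints," *ITCS*, 2023.

[6] S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo, "Online convex optimization with sublinear noisy probes," arXiv:2606.14640, 2026.

[7] R. Livni and S. Singla, "Adversarial online classification with a preview," arXiv:2608.29503, 2026.

[8] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger, "Universal discrete denoising: known channel," *IEEE Trans. Inf. Theory*, 2005.

[9] P. Yan, J. Jeong, N. Sagan and T. Weissman, "Universal discrete filtering with lookahead or delay," arXiv:2501.10609, 2025.

[10] P. Elias, "List decoding for noisy channels," MIT technical report, 1957.

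[11] Z. Chen, S. Jaggi and M. Langberg, "A characterization of the capacity of online (causal) binary channels," *STOC*, 2015.

[12] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[13] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[14] E. Ordentlich, K. Viswanathan and M. Weinberger, "Twice-universal denoising," *IEEE Trans. Inf. Theory*, 2013.

[15] G. Leung and A. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, 2006.

[16] W. Ehm, "Binomial approximation to the Poisson binomial distribution," *Statistics & Probability Letters*, 1991.
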